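# Capacity-Achieving PIR When N−1 Does Not Divide the Message Size: Cubic Upload for Long Messages and a Quadratic Converse for Decomposable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The code of Tian, Sun and Chen achieves the capacity of private information retrieval (PIR) with $N$ servers and $K$ messages using an upload linear in $K$. For binary messages, it requires the length $L$ to be a multiple of $N-1$. We study the other lengths, for fixed $N\ge3$. At every such length, however large, a capacity-achieving decomposable code, and in particular a linear code, must upload $\Omega(K^2)$ bits to each server. We also construct capacity-achieving linear codes with upload $O(K^3)$ for all lengths above a threshold of $2^{O(K^2)}$, whereas earlier codes at such lengths have exponential upload. As an application, we determine for large $K$ the minimum message size of capacity-achieving decomposable codes with constant download and subquadratic upload.

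## 1 Introduction

In private information retrieval, $N$ servers hold the same $K$ messages, and a user must obtain one message without any single server learning which. Sun and Jafar [1] proved that the largest ratio of message size to expected download is

$$C=\left(1+N^{-1}+\cdots+N^{1-K}\right)^{-1}.$$

Tian, Sun and Chen [2] attained this rate with messages of $N-1$ bits and an upload of $(K-1)\log N$ bits per server. They proved this upload optimal among *decomposable* codes, a class containing all linear codes. Sun and Jafar [4] obtained the same minimum upload for arbitrary codes whose answers all have equal length. Minimum message sizes have since been studied for coded storage [5] and colluding servers [6].

The code of [2] applies whenever the number $M$ of possible values of a message is a perfect $(N-1)$-th power. We call such an $M$ *aligned*. For $L$-bit messages, this means that $N-1$ divides $L$. Capacity can also be achieved at unaligned sizes, for example $L=N^K$ in [1] and $L=N^{K-1}$ in [3], but those codes have upload exponential in $K$. To our knowledge, neither a subexponential construction nor a superlinear converse was known at unaligned sizes.

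We provide both. Our contributions, for $N\ge3$, are as follows.

1. **A code.** For fixed $N$ and any fixed finite field, we construct capacity-achieving linear codes with upload $O(K^3)$ for every message length above a threshold of $2^{O(K^2)}$.

2. **A converse.** If $M$ is unaligned, every capacity-achieving decomposable code uploads at least $\lfloor K/6\rfloor^2/(18N^3)$ bits to each server. For fixed $N$ and large $K$, the linear upload of [2] therefore extends to no further message size within this class. We also determine all lengths at which any code achieves capacity, when the message and answer alphabets have equal size.

3. **The cost of constant download.** If the total download may not depend on the queries, the minimum message size at capacity is $N^{K-1}$ bits [3]. Symmetrizing the code of [2] gives $(N-1)N^{K-1}$ bits, and [2] tentatively attributes the extra factor to that design method. We show that for fixed $N$ and large $K$, every decomposable code with subquadratic upload must pay this factor.

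These results concern rate exactly $C$. In the formulation of [7], which minimizes total communication for one-bit messages, even subpolynomial upload is possible [8].

Section 2 fixes the model, Section 3 gives the code, and Section 4 proves the converses. Section 5 treats constant download, and Section 6 concludes.

## 2 Model and Preliminaries

### 2.1 System Model

We use the model of [2], with $N\ge3$ and $K\ge2$. Logarithms are binary and $[n]=\{0,\dots,n-1\}$.

The messages $W_0,\dots,W_{K-1}$ are independent and uniform on $\mathcal X^L$. Put $M=|\mathcal X|^L\ge2$. The *message size* is $\mu=\log M$.

To request $W_k$, the user draws a key uniformly from a finite set, independently of the messages, and sends a query $Q_n^{[k]}\in\mathcal Q_n$ to server $n$. We regard the query sets as disjoint and discard queries of probability zero. The answer to a query $q$ is a function $A_q\in\mathcal Y^{\ell(q)}$ of the messages. There are two requirements.

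- **Correctness:** the answers and the key determine $W_k$.
- **Privacy:** the law of $Q_n^{[k]}$ does not depend on $k$. We write $Q_n$ for a query with this law.

The *rate* is $\mu/(\log|\mathcal Y|\sum_n\mathbb E\,\ell(Q_n))$, and the *upload* to server $n$ is $\log|\mathcal Q_n|$. A *$k$-tuple* is a value of $(Q_0^{[k]},\dots,Q_{N-1}^{[k]})$ that has positive probability.

**Definition 1 ([2]).** A code is *decomposable* if $\mathcal Y$ is an abelian group and each answer has the form $A_q=\sum_k\varphi_{q,k}(W_k)$, for arbitrary maps $\varphi_{q,k}:\mathcal X^L\to\mathcal Y^{\ell(q)}$.

### 2.2 Two Known Codes

The *$N$-ary-indexed code* [2] has $W_k=(W_{k,1},\dots,W_{k,N-1})$ over any finite abelian group, with $W_{k,0}=0$. Server $n$ receives a uniform $x\in\mathbb Z_N^K$ with coordinate sum $n$. It returns $\sum_kW_{k,x_k}$, or nothing if $x=0$. The $N$ queries differ only in the requested coordinate.

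The code of [3] has $L=N^{K-1}$ and works over any alphabet $\mathcal X=\mathcal Y$.

Both codes achieve capacity. Concatenating capacity-achieving codes over the same alphabets preserves the rate, and copies of one code can share a query.

## 3 A Capacity-Achieving Code with Cubic Upload

### 3.1 Motivation

Suppose that each factor of a space $\mathcal H=\bigotimes_kH_k$ has $N$ subspaces with zero intersection, whose codimensions add up to its dimension. A query selects one subspace per factor. The server encodes a block of each message in the corresponding subspace of $\mathcal H$ and returns the sum. This gives a capacity-achieving code of length $(N-1)\dim\mathcal H$.

We divide the length by $N-1$ by keeping only the vectors fixed by a group of order $N-1$. The subspaces must then be invariant under that group, and we give up zero intersection. We recover it where it is needed, on the interference, by moving one subspace with an operator that depends on the rest of the query. These operators generate a group of size $2^{O(K^3)}$, so a random element of that group is a short mask for them.

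### 3.2 A Building Block

Fix a finite field $\mathbb F_0$. All choices in this subsection depend only on $N$ and $\mathbb F_0$.

Let $e>N$ be prime, and let $\mathbb F$ be the extension of $\mathbb F_0$ of degree $e$. Let $p$ be a prime divisor of $(|\mathbb F|-1)/(|\mathbb F_0|-1)$. The order of $|\mathbb F_0|$ modulo $p$ is $e$ or $1$, and in the latter case $p=e$. Hence $p>N$.

Choose a finite field $R$ of characteristic $p$ with a subgroup $\Gamma\le R^*$ of order $N-1$. Since $p>|\Gamma|$, some $\mathbb F_p$-linear form on $R$ vanishes nowhere on $\Gamma$. As $\mathbb F$ contains the $p$-th roots of unity, we obtain an additive character $\psi:R\to\mathbb F^*$ with $\psi(g)\ne1$ for all $g\in\Gamma$.

Put $m=(N-1)(N-2)$ and $s=2(N-2)+m$. Write $\xi\in R^s$ as $(\zeta,\eta,\theta)$, with $\zeta=(\zeta_2,\dots,\zeta_{N-1})$, $\eta\in R^{N-2}$ and $\theta\in R^m$. A pair $(Y,S)$ of subsets of $R^s\setminus\{0\}$ is *good* if the functions

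$$1,\qquad \mathbf 1[\zeta_n=0]\quad(2\le n<N),\qquad \psi(w\cdot\xi)\quad(w\in S)\tag{1}$$

span all functions $Y\to\mathbb F$.

**Lemma 1.** There are sets $Y^0,Y^*$ of size $(N-1)^2$ and $S^0,S^*$ of size $m$, with $Y^0$ and $S^0$ invariant under $\Gamma$, such that $(gY^*,g'S^*)$, $(gY^*,S^0)$ and $(Y^0,g'S^*)$ are good for all $g,g'\in\Gamma$.

The proof is in the appendix. Only the pair $(Y^0,S^0)$ is missing, and the code will avoid it.

Let $E$ be the space of functions $R^s\to\mathbb F$. Let $I_0=\emptyset$, let $I_1$ contain all $s$ coordinates, and for $n\ge2$ let $I_n$ contain all coordinates except $\zeta_n$. For each $n\in[N]$, the functions

$$f_{n,\lambda}(\xi)=\prod_{i\in I_n}\psi(-\lambda_i\xi_i)\prod_{i\notin I_n}\mathbf 1[\xi_i=\lambda_i],\qquad\lambda\in R^s,$$

form a basis of $E$. Given $(Y,S)$, put

$$Z_0=Y,\qquad Z_1=R^s\setminus(S\cup\{0\}),\qquad Z_n=R^s\setminus\{0\}\quad(n\ge2).$$

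If $(Y,S)$ is good, then

$$\bigcap_{n\in[N]}\operatorname{span}\{f_{n,\lambda}:\lambda\in Z_n\}=0.\tag{2}$$

Indeed, a function in this intersection is supported on $Y$ and has zero dot product with every function in (1).

For sets of the sizes in Lemma 1, the numbers $\rho_n=1-|Z_n|/|R|^s$ sum to one, because $(m+1)+(N-2)=(N-1)^2$.

Let $\Gamma$ act on $E$ by $(gf)(\xi)=f(g^{-1}\xi)$, and on $\mathcal B=R^s\times R^s$ by $g(u,w)=(gu,g^{-1}w)$. Define the *tag* of $f_{n,\lambda}$ to be $(u,w)\in\mathcal B$, where $u+w=\lambda$, $u$ is supported off $I_n$, and $w$ is supported on $I_n$. Then $\Gamma$ permutes each basis, compatibly with its action on tags.

### 3.3 The Code

**Subspaces.** Let $H_k=E\otimes\mathbb F[\mathcal B^{K-1}]$. The second factor has a basis vector $[b]$ for each $b=(b_j)_{j\ne k}$, so it contains one register for every other message.

The action of $\Gamma$ on nonzero $b$ is free. We can thus fix $\sigma(b)\in\Gamma$ for $b\ne0$ with $\sigma(gb)=g\sigma(b)$. Define

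$$(Y(b),S(b))=\begin{cases}(Y^0,S^0),&b=0,\\ (\sigma(b)Y^*,\ \sigma(b)^{-1}S^*),&b\ne0,\end{cases}$$

and let $Z_n(b)$ be the associated sets.

Put $\mathcal H=\bigotimes_kH_k$, with $\Gamma$ acting on all factors at once. Its dimension is

$$D=|R|^{sK(2K-1)}\equiv1\pmod{N-1}.$$

Let $X_{k,n}\subseteq\mathcal H$ be obtained by replacing the factor $H_k$ with

$$\operatorname{span}\{f_{n,\lambda}\otimes[b]:\lambda\in Z_n(b)\}.$$

For $x\in\mathbb Z_N^K$, the *$x$-basis* of $\mathcal H$ is the product basis that uses $f_{x_k,\lambda}\otimes[b]$ in factor $k$. Each $X_{k,x_k}$ is spanned by part of this basis. That part is $\Gamma$-invariant, and $\Gamma$ permutes it freely since $0\notin Z_n(b)$. Writing $X^\Gamma$ for the fixed vectors in $X$ and counting orbits, we get

$$\dim X_{k,n}^\Gamma=\frac{D(1-\rho_n)}{N-1},\qquad \dim\Big(\sum_kX_{k,x_k}\Big)^\Gamma=\frac{D\left(1-\prod_k\rho_{x_k}\right)}{N-1}.\tag{3}$$

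**Operators.** Let $G_{k,x}$ permute the $x$-basis as follows. For every $j\ne k$, it adds the tag of the $E$-component of factor $j$ to register $j$ of factor $k$. This operator does not depend on $x_k$, commutes with $\Gamma$, and preserves $X_{j,x_j}$ for every $j\ne k$.

**Lemma 2.** For all $k$ and $x$,

$$\Big(\sum_{j\ne k}X_{j,x_j}\Big)\cap G_{k,x}X_{k,1}\cap\bigcap_{n\ne1}X_{k,n}=0.$$

*Proof.* Decompose $\mathcal H$ into copies of $E$, indexed by the $x$-basis vectors of the factors $j\ne k$ and the register contents $b$ of factor $k$. Every subspace in the statement is the direct sum of its intersections with these copies.

The first subspace is a sum of entire copies. In each of them some tag is nonzero, so $G_{k,x}$ shifts $b$ by some $c\ne0$. The remaining subspaces meet that copy in the subspaces of (2) for the pair $(Y(b),S(b-c))$. At least one of $b$ and $b-c$ is nonzero, so this pair is good. ∎

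Let $\mathcal G$ be the group generated by all $G_{k,x}$, taken modulo scalars. We bound its size by the usual count of Clifford operators; see [9].

**Lemma 3.** $\log|\mathcal G|=O(K^3)$.

*Proof.* Regroup $\mathcal H$ into $K$ tensor factors, the $j$-th consisting of the space $E$ of message $j$ and register $j$ of every other message. Each is the space of functions on $R^{s(2K-1)}\cong\mathbb F_p^d$, where $d=O(K)$. Every $G_{k,x}$ is a tensor product of operators on these factors. Each of those operators is a linear change of variables conjugated by Fourier transforms in some coordinates.

A *Weyl operator* is a nonzero scalar times a translation times multiplication by a character. Linear changes of variables and Fourier transforms normalize the group of Weyl operators.

The $d$ basic translations and $d$ basic characters generate the full matrix algebra. A normalizing operator is therefore determined, up to a scalar, by how it conjugates these $2d$ operators. Each conjugate is a Weyl operator whose $p$-th power is the identity, which leaves at most $p^{2d+1}$ choices. Hence $|\mathcal G|\le p^{2d(2d+1)K}$. ∎

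For each subspace $X\subseteq\mathcal H$, fix an isomorphism $\iota_X:\mathbb F^{\dim X^\Gamma}\to X^\Gamma$. The code is as follows.

1. **Messages.** $W_k$ consists of blocks $W_{k,n}$, $n\in\mathbb Z_N$, of $\dim X_{k,n}^\Gamma$ symbols each. By (3), its length over $\mathbb F$ is $D$.

2. **Queries.** To request $W_k$, draw $(x,\Phi)$ uniformly from $\mathbb Z_N^K\times\mathcal G$. Server $n$ receives $x$ with $x_k$ replaced by $x_k+n$. It also receives $\Phi G_{k,x}$ if $x_k+n=1$ in $\mathbb Z_N$, and $\Phi$ otherwise.

3. **Answers.** On receiving $(x,\Phi)$, a server returns
$$\sum_j\iota_{\Phi X_{j,x_j}}(W_{j,x_j}),$$
written in a fixed basis of $(\Phi\sum_jX_{j,x_j})^\Gamma$.

The code is private because each query is uniform on $\mathbb Z_N^K\times\mathcal G$.

For correctness, recall that $G_{k,x}$ preserves the subspaces of the undesired messages. Those messages therefore contribute the same vector $v\in\Phi\sum_{j\ne k}X_{j,x_j}$ to every answer. If all answers vanish, then $\Phi^{-1}v$ lies in the intersection in Lemma 2. Thus $v=0$, and every block of $W_k$ vanishes. By linearity, the answers determine $W_k$.

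Finally, $\mathbb E\prod_k\rho_{x_k}=N^{-K}$. By (3), the expected download is

$$\frac{ND(1-N^{-K})}{N-1}=\frac DC.$$

Over $\mathbb F_0$, this code is linear of length $eD$, which is coprime to $N-1$. Every $L\ge(N-2)eD$ can be written as $i\,eD+j(N-1)$ with $i,j\ge0$. Concatenation with the $N$-ary-indexed code now proves the following.

**Theorem 1.** For every $N\ge3$ and every finite field $\mathbb F_0$, there is a constant $c$ such that, for all $K\ge2$ and $L\ge2^{cK^2}$, there is a capacity-achieving $\mathbb F_0$-linear code of length $L$ with upload at most $cK^3$ bits per server.

## 4 Lower Bounds at Unaligned Message Sizes

### 4.1 Properties of Capacity-Achieving Codes

We start from the equality conditions in the converse of [1]. Versions of them appear in [2] and [6], and the appendix proves the form we need. To *freeze* a message is to fix its value. For $J\subseteq[K]$, put

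$$F(J)=\sum_nH(A_{Q_n}\mid Q_n,W_{[K]\setminus J}).$$

**Lemma 4.** In a capacity-achieving code, $F(J)=\mu\sum_{i<|J|}N^{-i}$. Moreover, take any $k$-tuple and freeze any set of messages other than $W_k$. Then:

- **P1.** The $N$ answers are independent and determine $W_k$.
- **P2.** If $W_k$ is also frozen, each answer determines all the others.
- **P3.** In both cases, each answer is uniform on its range. If nothing is frozen, the range of $A_q$ is $\mathcal Y^{\ell(q)}$.

### 4.2 Message Size

**Theorem 2.** A capacity-achieving code with unaligned $M$ has message size at least $N^{K-1}$ bits. When $|\mathcal X|=|\mathcal Y|$, a capacity-achieving code of length $L$ exists if and only if $L\ge rN^{K-1}$, where $r=L\bmod(N-1)$.

*Proof.* The capacity and the expected number of downloaded symbols are rational. Hence $M=g^\Lambda$ and $|\mathcal Y|$ is a power of $g$, for some integers $g\ge2$ and $\Lambda$. When $|\mathcal X|=|\mathcal Y|$, take $\Lambda=L$. Measure entropy in units of $\log g$.

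By P3, the answers to a $k$-tuple have integer entropies $d_n$. By P1 and P2, each has conditional entropy $h=\sum_nd_n-\Lambda$ given $W_k$. Thus

$$\sum_n(d_n-h)=\Lambda-(N-1)h$$

is a nonnegative integer congruent to $\Lambda$ modulo $N-1$. Its mean is $F([K])-F([K]\setminus\{k\})=\Lambda N^{1-K}$. It follows that $\Lambda\ge(\Lambda\bmod(N-1))N^{K-1}$, which gives both lower bounds.

For existence, concatenate $r$ copies of the code of [3] with $(L-rN^{K-1})/(N-1)$ copies of the $N$-ary-indexed code. ∎

### 4.3 Upload Cost

**Theorem 3.** If $M$ is unaligned, every capacity-achieving decomposable code satisfies, at every server $n$,

$$\log|\mathcal Q_n|\ \ge\ H(Q_n)\ \ge\ u_0:=\frac{\lfloor K/6\rfloor^2}{18N^3}.$$

The proof finds a small product configuration in any code with short queries, and then shows that this configuration forces $M$ to be aligned.

Fix a message value $w_0$. For $J\subseteq[K]$, let $S_J(q)$ be the partition of the values of $W_J$ induced by $A_q$ when all other messages are frozen at $w_0$. Then $S_J$ determines $S_{J'}$ for $J'\subseteq J$. By P2, $S_J$ is constant along a $k$-tuple whenever $k\notin J$.

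**Definition 2.** Let $I=\{i_1,i_2,i_3\}\subseteq[K]$. For $i\in I$, an *$i$-line* is a list $(S_I(q_n))_{n\in[N]}$ obtained from an $i$-tuple. A *cube* is an $N\times N\times N$ array of partitions in which every line parallel to axis $j$ is an $i_j$-line.

Theorem 3 is immediate from the next two lemmas. The first removes correlations by conditioning on randomly chosen variables, as in [10].

**Lemma 5.** A capacity-achieving code with $H(Q_n)<u_0$ for some $n$ has a cube.

*Proof.* Put $r=\lfloor K/6\rfloor$, which is positive by the hypothesis, and $\mathcal K=[K-1]$. By privacy and P2 for $k=K-1$, the law of $S_{\mathcal K}(Q_n^{[k]})$ depends on neither $n$ nor $k$. Its entropy $h$ is less than $u_0$. Regard all $S_J$ with $J\subseteq\mathcal K$ as random variables under this law.

Order $\mathcal K$ uniformly at random. Let $J$ contain the first $3r-3$ indices, and let $I=\{i_1,i_2,i_3\}$ contain the next three. Call the remaining indices $l_1,l_2,\dots$; there are at least $3r-1$ of them. Put $T_l=S_{J\cup\{l\}}$. Entropies below are computed for a fixed ordering, and $\mathbb E$ averages over orderings.

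*Step 1: the three variables $T_i$, $i\in I$, nearly determine $S_I$.* Let

$$\varepsilon=H(S_I\mid T_{i_1},T_{i_2},T_{i_3}).$$

A Latin square of order $r$ gives $r^2$ triples in the $3r$-element set $J\cup I$, any two sharing at most one element. By the chain rule, the entropies of their partitions, each conditioned on all the others, sum to at most $h$.

If $I$ is one of these triples, every other triple lies in $J\cup\{i\}$ for some $i\in I$. Hence $\varepsilon$ is at most the term belonging to $I$. Given $J\cup I$, the triple $I$ is uniform, so averaging over relabelings of the square gives

$$\mathbb E\,\varepsilon\le h/r^2.\tag{4}$$

Let $\phi(T_{i_1},T_{i_2},T_{i_3})$ be the most likely value of $S_I$, defined arbitrarily off the support. It errs with probability at most $\varepsilon$, since any distribution has entropy at least $-\log p_{\max}\ge1-p_{\max}$.

*Step 2: a tuple for one message is nearly independent of the other two.* When $W_i$ is requested, $i\in I$, put

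$$\tau_i=\big(S_{J\cup\{i\}}(Q_n^{[i]})\big)_{n\in[N]}.$$

In this experiment, $T_l$ is the same at all servers for each $l\ne i$. Let $\Theta_u=(T_{l_1},\dots,T_{l_u})$ and $g(u)=\mathbb E\,H(\tau_{i_1}\mid\Theta_u)$.

The $r$ numbers $\mathbb E\,H(T_{l_{u+1}}\mid\Theta_u)$, $0\le u<r$, are nonincreasing and sum to at most $h$. Therefore $g(r-1)\le Nh/r$. By telescoping, some $u\in\{r-1,r+1,\dots,3r-3\}$ has $g(u)-g(u+2)\le Nh/r^2$.

For this $u$, write $\Theta=\Theta_u$ and $\delta_i=I(\tau_i;(T_j)_{j\in I\setminus\{i\}}\mid\Theta)$. By symmetry of the ordering,

$$\mathbb E\,\delta_i=g(u)-g(u+2)\le Nh/r^2.\tag{5}$$

*Step 3: sample the array.* Draw $\Theta$, and then draw the three $\tau_i$ independently from their conditional laws given $\Theta$. Form the array with entries $\phi(\tau_{i_1}(x),\tau_{i_2}(y),\tau_{i_3}(z))$.

Fix $y,z$, and let $\mathcal E$ be the event that the corresponding line is not an $i_1$-line. Let $P'$ be the law of $(\Theta,\tau_{i_1},\tau_{i_2}(y),\tau_{i_3}(z))$. Let $P$ be the law of $(\Theta,\tau_{i_1},T_{i_2},T_{i_3})$ in an actual request for $W_{i_1}$. Then $P(\mathcal E)\le N\varepsilon$, and

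$$D(P\|P')=\delta_{i_1}+I(T_{i_2};T_{i_3}\mid\Theta)\le\delta_{i_1}+\delta_{i_2}.$$

The variational inequality for relative entropy, applied to $-\mathbf 1_{\mathcal E}$, gives

$$-P(\mathcal E)\le D(P\|P')+\log\big(1-\tfrac12P'(\mathcal E)\big).$$

Hence $P'(\mathcal E)\le2(N\varepsilon+\delta_{i_1}+\delta_{i_2})$.

Treat the other two axes cyclically and sum over all $3N^2$ lines. By (4) and (5), the array fails to be a cube with probability at most

$$N^2\,\mathbb E\Big(6N\varepsilon+4\sum_{i\in I}\delta_i\Big)\le\frac{18N^3h}{r^2}<1.\qquad∎$$

**Lemma 6.** If a capacity-achieving decomposable code has a cube, then $M$ is aligned.

*Proof.* Call the three messages $a,b,c$. Represent each entry of the cube by an answer

$$A_{xyz}=\alpha_{xyz}(a)+\beta_{xyz}(b)+\gamma_{xyz}(c)$$

in an abelian group that may depend on the entry. Independence, mutual determination and uniformity on the range depend only on partitions, so these parts of P1–P3 hold along every line. Call two random variables *equivalent* if they determine each other.

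By P2, up to equivalence, $\beta_{xyz}+\gamma_{xyz}$ does not depend on $x$, and similarly for the other two pairs. Likewise, the three summands are equivalent to variables $a_x,b_y,c_z$ that depend on one index only. By P1 and P3, the $a_x$ are independent and uniform, and together determine $a$. The same holds for the $b_y$ and the $c_z$.

We repeatedly use the following fact. If $O_1,\dots,O_j$ are independent given $(B,Z)$, then

$$I(B;O_1,\dots,O_j\mid Z)\le\sum_iI(B;O_i\mid Z).\tag{6}$$

*Step 1: compute entropies.* Put $\nu=\mu/(N-1)$ and $t_{xyz}=\nu-H(A_{xyz})$. A dot denotes summation over an index. Properties P1 and P2 give $\sum_xH(A_{xyz})=\mu+H(A_{xyz}\mid a)$, and similarly along other axes or with messages frozen. Consequently

$$t_{\cdot yz}=\nu-H(A_{xyz}\mid a),\qquad t_{\cdot\cdot z}=\nu-H(c_z),\qquad t_{\cdot\cdot\cdot}=\nu,$$

together with the symmetric identities.

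For fixed $x,z$, stack the summands over $y\ne0$ into vectors $\alpha,\beta,\gamma$. The vector $\beta$ is equivalent to $B=(b_y)_{y\ne0}$. Up to equivalence, $U_x=\alpha+\beta$ does not depend on $z$, and $V_z=\beta+\gamma$ does not depend on $x$. Given $B$, these variables are equivalent to $a_x$ and $c_z$, so all $2N$ of them are conditionally independent. By P1, each of the families $(U_x)_x$ and $(V_z)_z$ determines $B$.

We have

$$H(B)=\sum_{y\ne0}(\nu-t_{\cdot y\cdot}),\quad H(\alpha+\gamma)=\nu-t_{x\cdot z},\quad H(\alpha+\beta+\gamma)=\sum_{y\ne0}(\nu-t_{xyz}).$$

Adding the first two and subtracting the third gives the first identity below. Freezing $c$ or $a$ gives the others:

$$H(B\mid\alpha+\beta+\gamma)=t_{\cdot0\cdot}-t_{x0z},\quad H(B\mid U_x)=t_{\cdot0\cdot}-t_{x0\cdot},\quad H(B\mid V_z)=t_{\cdot0\cdot}-t_{\cdot0z}.\tag{7}$$

*Step 2: the difference $\gamma-\alpha$ is uniform on its range.* Fix $z$, and collect the vectors $\alpha,\gamma$ for all $x$ as $\boldsymbol\alpha=(\alpha^x)_x$ and $\boldsymbol\gamma=(\gamma^x)_x$. These two variables are independent and uniform on their ranges.

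By P1, $\boldsymbol\alpha+\boldsymbol\gamma$ determines both summands. Addition is thus injective on the product of the two ranges, and hence so is subtraction. It follows that $\boldsymbol\gamma-\boldsymbol\alpha$ is uniform on its range.

Both $\boldsymbol\alpha$ and $\boldsymbol\alpha+\boldsymbol\gamma$ have independent components, so their laws satisfy

$$P_{\boldsymbol\alpha}*\Big(P_{\boldsymbol\gamma}-\bigotimes_xP_{\gamma^x}\Big)=0.$$

The Fourier transforms of $P_{\boldsymbol\alpha}$ and $P_{-\boldsymbol\alpha}$ have the same zeros, so this identity also holds with $-\boldsymbol\alpha$. Thus $\boldsymbol\gamma-\boldsymbol\alpha$ has independent components. A product distribution that is uniform on its support has uniform marginals, which proves the claim.

*Step 3: compare the observations $U_x$ and $V_z$.* We use conditionally independent copies, as in entropy sumset arguments [11]. Draw $(\alpha,\gamma',\alpha',\gamma)$ uniformly from the solutions of

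$$\alpha+\gamma'=\alpha'+\gamma$$

in the appropriate ranges, independently of $\beta$.

By P3, all attainable sums have equally many representations. Thus $(\alpha,\gamma')$ and $(\alpha',\gamma)$ each have the original product law, and they are independent given their common sum. By Step 2, all attainable differences also have equally many representations, so $(\alpha,\gamma)$ has the original law too.

Put $Z=\alpha+\beta+\gamma'=\alpha'+\beta+\gamma$. Then $U_x=Z-\gamma'$ and $V_z=Z-\alpha'$. By (6),

$$\begin{aligned}H(B\mid U_x,V_z)&\ge H(B\mid Z,\gamma',\alpha')\\&\ge H(B\mid Z,\gamma')+H(B\mid Z,\alpha')-H(B\mid Z)\\&=H(B\mid U_x)+H(B\mid V_z)-H(B\mid\alpha+\beta+\gamma).\end{aligned}$$

With $d_{xz}=t_{x0\cdot}-t_{x0z}$, equation (7) turns this into

$$I(B;U_x\mid V_z)\le d_{xz}.\tag{8}$$

*Step 4: obtain conditional independence.* Let $U_{-x}=(U_{x'})_{x'\ne x}$. By (7), $H(B\mid V_z)=\sum_xd_{xz}$. Hence (6) and (8) give $H(B\mid U_{-x},V_z)\ge d_{xz}$. Since the $V_z$ determine $B$, another application of (6) gives

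$$H(B\mid U_{-x})\le\sum_zI(B;V_z\mid U_{-x})\le N\,H(B\mid U_{-x})-(N-1)t_{x0\cdot}.$$

Thus $H(B\mid U_{-x})\ge t_{x0\cdot}$.

For a set $\Sigma$ of indices not containing $x'$, we have

$$I(B;U_{x'}\mid U_\Sigma)=H(U_{x'}\mid U_\Sigma)-H(U_{x'}\mid B),$$

which cannot increase as $\Sigma$ grows. Expanding $H(B\mid U_x)=I(B;U_{-x}\mid U_x)$ by the chain rule, in any order, therefore yields

$$H(B\mid U_x)\ge\sum_{x'\ne x}H(B\mid U_{-x'})\ge\sum_{x'\ne x}t_{x'0\cdot}=H(B\mid U_x).$$

Every term is tight. Placing $x'$ first in the order shows that

$$H(U_{x'}\mid U_x)=H(U_{x'}\mid U_{-x'})\qquad(x\ne x').\tag{9}$$

*Step 5: extract a root of $M$.* Fix a value $u$ of $U=(U_x)_x$ with positive probability, and put $p_x=P(u_x\mid u_{-x})$. By (9), $P(u)=P(u_x)\prod_{x'\ne x}p_{x'}$ for every $x$. Multiplying these $N$ identities gives

$$\frac{P(u)}{\prod_xP(u_x)}=\left(\frac{\prod_xp_x}{P(u)}\right)^{N-1}.\tag{10}$$

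Each $U_x$ is uniform by P1 and P3. So is $U$, which is equivalent to $(a,B)$. The logarithm of the left side of (10) is therefore

$$\sum_xH(U_x)-H(U)=\sum_{y\ne0}\big(\mu+H(b_y)\big)-\mu-H(B)=(N-2)\mu.$$

All probabilities in (10) are rational, so $M^{N-2}$ is the $(N-1)$-th power of a rational number. The same then holds for $M=M^{N-1}/M^{N-2}$. Since $M$ is an integer, it is aligned. ∎

## 5 Codes with Symmetric Download

The variety-symmetrization in [2] makes the number of downloaded symbols independent of the queries. We say that a code has *constant download* if $\sum_n\ell(q_n)$ is the same for all tuples. It has *equal answers* if $\ell(q)$ is the same for all queries.

**Theorem 4.** Suppose $K$ is large enough that $(K-1)\log N<u_0$. Consider capacity-achieving decomposable codes that upload fewer than $u_0$ bits to some server. Their minimum message size is exactly $(N-1)N^{K-1}$ bits under constant download, and exactly $(N-1)N^K$ bits under equal answers.

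*Proof.* If the download is always $\Delta$ symbols, then achieving capacity means

$$M^{1+N+\cdots+N^{K-1}}=|\mathcal Y|^{\Delta N^{K-1}}.$$

The exponent on the left is coprime to $N$, so $M$ is a perfect $N^{K-1}$-th power. Under equal answers, $N$ divides $\Delta$, and $M$ is a perfect $N^K$-th power. By Theorem 3, $M$ is also a perfect $(N-1)$-th power. Since $N$ and $N-1$ are coprime, both lower bounds follow.

For achievability, use one block of the binary $N$-ary-indexed code for each $v\in\mathbb Z_N^K$ with coordinate sum zero. A server receiving $x$ answers the query $x+v$ on block $v$. Server $0$ omits exactly one symbol and the other servers omit none, so the download is constant.

If we use all $v\in\mathbb Z_N^K$ instead, every server omits exactly one symbol; compare the equal-answer code of [4]. Both codes have the stated sizes and upload $(K-1)\log N$ bits per server. ∎

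## 6 Conclusion

For fixed $N\ge3$ and sufficiently long binary messages, the minimum upload of capacity-achieving decomposable codes depends on the length modulo $N-1$. It is $(K-1)\log N$ bits per server when the residue is zero [2]. For every other residue, it lies between $\Omega(K^2)$ and $O(K^3)$.

We have not determined the exact exponent, and the constants in Theorem 3 make it stronger than the linear bound only when $K$ is at least a large multiple of $N^3\log N$. It also remains open whether polynomial upload is possible at $L=N^{K-1}$, and whether the converse holds without decomposability, which is used only in Lemma 6.

## Appendix: Proofs of Technical Lemmas

*Proof of Lemma 1.* Let $S^0$ consist of the $\Gamma$-multiples of the unit vectors in the $\eta$-coordinates. Let $S^*$ consist of the unit vectors in the $\theta$-coordinates. Since $(gY,S)$ is good exactly when $(Y,gS)$ is good, it suffices to treat $(Y^*,gS^*)$, $(Y^*,S^0)$ and $(Y^0,S^*)$.

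For each $2\le n<N$, put in $Y^*$ the point with $\zeta_n=0$ and all other coordinates equal to $1$. Add $m+1$ points with $\zeta=(1,\dots,1)$, whose $\theta$-parts are zero and the $m$ unit vectors. Distinct characters are linearly independent. We can therefore choose the $\eta$-parts of these $m+1$ points so that $1$ and the characters indexed by $S^0$ span all functions on them.

On $Y^*$, the functions $\mathbf 1[\zeta_n=0]$ are the indicators of the first $N-2$ points. Hence $(Y^*,S^0)$ is good. On the last $m+1$ points, $\psi(g\theta_i)-1$ is nonzero only where $\theta$ is the $i$-th unit vector. Hence $(Y^*,gS^*)$ is good too.

The additive characters of $R$ span all functions on $\Gamma$. Choose $t_1,\dots,t_{N-2}\in R$ so that $1$ and the functions $g\mapsto\psi(t_ig)$ form a basis. Split the $\theta$-coordinates into $N-1$ blocks of size $N-2$. For $1\le n<N$, define a point $y_n$ as follows:

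- Its $n$-th $\theta$-block is $(t_1,\dots,t_{N-2})$, and its other $\theta$-blocks vanish.
- Its $\zeta$- and $\eta$-coordinates are all $1$, except that $\zeta_n=0$ if $n\ge2$.

Let $Y^0$ be the union of the $N-1$ orbits $\Gamma y_n$. On $Y^0$, the functions $1$ and $\mathbf 1[\zeta_n=0]$ span the orbit indicators. The functions $\psi(\theta_i)-1$ from block $n$ vanish off $\Gamma y_n$, and together with the indicator of that orbit they span all functions on it. Thus $(Y^0,S^*)$ is good. ∎

*Proof of Lemma 4.* Let $A$ be the vector of answers to a $k$-tuple $(q_n)_n$. For $k\notin J$, put $O=[K]\setminus(J\cup\{k\})$. By correctness,

$$\sum_nH(A_{q_n}\mid W_O)\ \ge\ H(A\mid W_O)\ =\ \mu+H(A\mid W_O,W_k)\ \ge\ \mu+\frac1N\sum_nH(A_{q_n}\mid W_O,W_k).$$

Averaging over tuples and using privacy gives $F(J\cup\{k\})\ge\mu+F(J)/N$. We also have $F(\emptyset)=0$, and $F([K])$ is at most the expected download $\mu/C$.

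Every step from $J$ to $J\cup\{k\}$ lies on a maximal chain of subsets of $[K]$, and iterating along that chain gives $F([K])\ge\mu/C$. All these inequalities are therefore equalities, for every tuple. This proves the formula for $F$, properties P1 and P2, and the uniformity of $A_q$ on $\mathcal Y^{\ell(q)}$.

For the rest of P3, induct on the number of frozen messages. By privacy, every query belongs to a $k$-tuple for every $k$. Before $W_k$ is frozen, the answers to that tuple are independent and uniform, so $A$ is uniform. Conditioning on $W_k$, which is a function of $A$, leaves $A$ uniform on its range. By P2, each answer then determines $A$, and so it is uniform as well. ∎
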